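\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\sns}{\sigma_{\mathrm n}^2}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\tr}{tr}

\title{Optimal banded covariances for Gaussian processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how well a covariance matrix can be approximated in relative error by a \emph{banded} one. Let $z_k$ be the Fisher transform of the maximal correlation between past and future across a gap of $k$ samples. Every $k$-banded approximation has error at least $z_k$. We prove that an explicit approximation, which is always positive definite, has error at most $2z_k+4\sum_{j\ge1}z_{k+2^j-1}$. This holds for every positive definite matrix, with no assumption on stationarity, noise or conditioning, and the sum is sharp up to a constant. For the square exponential kernel on a grid we find the exact asymptotic bandwidth threshold. It is at most $2/\pi$ times the bandwidth prescribed for truncation, stays bounded as the noise vanishes, and is smaller by an unbounded factor than the bandwidth that a banded precision needs. In higher dimensions the characterisation extends to isotropic kernels, but it fails for general covariances, already in the plane.
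\end{abstract}

\section{Introduction}

\subsection{Gaussian processes and banded approximations}

Consider a zero-mean Gaussian process (GP) $f$, observed with noise at inputs $x_1<\dots<x_n$. The observations $\by$ have covariance $\Sigma=K+\sns I$, where $K$ is the Gram matrix. Hyperparameters are fitted through the negative log-likelihood (NLL)
\[
\tfrac12\by^\top\Sigma^{-1}\by+\tfrac12\log|\Sigma|+\tfrac n2\log(2\pi).
\]
One evaluation costs $\mathcal O(n^3)$. The cost drops to $\mathcal O(nk^2)$ if $\Sigma$ is replaced by a $k$-banded matrix $B$, meaning that $B_{ij}=0$ for $|i-j|>k$.

In their Banded Training Covariance (BTC) method, Ehrhardt and Tobar \cite{ET} obtain $B$ by deleting the entries outside the band. For the square exponential (SE) kernel $\sigma^2\exp(-|x-x'|^2/2\ell^2)$ and inputs at least $\delta$ apart, they prove positive definiteness at the bandwidth
\begin{equation}\label{eq:btc}
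k_{\rm BTC}=\left\lceil\sqrt{\frac32+\frac{2\ell^2}{\delta^2}\log\frac{2\sigma^2\ell^2}{3\sns\delta^2}}\,\right\rceil ,
\end{equation}
provided the logarithm is positive. Their proof absorbs the deleted entries into the noise, so $k_{\rm BTC}$ diverges as $\sns\to0$. They also observe that positive definiteness can be lost during training and that $\delta$ is pessimistic for irregular inputs. They leave other kernels and higher dimensions open.

\subsection{What determines the bandwidth}

These issues lead to one question: \emph{which covariances have an accurate $k$-banded substitute, if the entries inside the band may be changed too?} Our answer has three parts.

\begin{itemize}
\item In one dimension, the best relative error is governed by the maximal correlations between past and future, with absolute constants (Thm.~\ref{thm:main}). The bound is sharp (Thm.~\ref{thm:sharp}). Neither noise nor a minimum spacing is needed.
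\item For the SE kernel on a grid, the best error passes from diverging to vanishing at an explicit bandwidth $k_*$ (Thm.~\ref{thm:se}). This satisfies $k_*\le\frac2\pi k_{\rm BTC}$ and $k_*\le 2\log2\cdot\ell^2/\delta^2$.
\item In $\R^d$, the characterisation holds for isotropic kernels (Thm.~\ref{thm:iso}) and the constant $2/\pi$ persists (Corollary~\ref{cor:sed}). For general covariances in the plane, no such characterisation holds (Thm.~\ref{thm:plane}).
\end{itemize}

Below, $c$ and $C$ are positive constants that may change from line to line. In Sec.~\ref{sec:theory} they are absolute unless a subscript shows a dependence.

\section{Conditional banding}

\subsection{Banding of covariance matrices}

Let $\Sigma\succ0$ be any $n\times n$ matrix and $\by\sim\mathcal N(0,\Sigma)$. For $I\subset\Z$, let $\mathcal H(I)$ be the span of $\{y_i:i\in I\}$, with covariance as the inner product. Indices outside $\{1,\dots,n\}$ are ignored, and $(a,b]$ denotes an interval of integers.

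\begin{definition}[Relative error]
For $A,B\succ0$, let $D(A,B)$ be the least $\eps\ge0$ with $e^{-\eps}A\preceq B\preceq e^{\eps}A$. The best error at bandwidth $k$ is
\[
E_k(\Sigma)=\inf\{D(\Sigma,B): B\succ0\text{ is $k$-banded}\}.
\]
\end{definition}

The function $D$ is Thompson's metric. It is invariant under inversion and does not increase on passing to principal submatrices.

\begin{definition}[Correlation across a gap]
Let $\rho(I,J)$ be the largest correlation between an element of $\mathcal H(I)$ and an element of $\mathcal H(J)$, or zero if either space is trivial. For $m\ge0$ set
\[
\rho_m=\max_t\rho\big(\{i\le t\},\{i>t+m\}\big),\qquad z_m=\artanh\rho_m .
\]
\end{definition}

The sequence $z_m$ is finite, nonincreasing, and zero for $m\ge n-1$. The matrix $\Sigma$ is $k$-banded exactly when $z_k=0$.

\begin{definition}[Conditional banding operator]
Let $Q(I)=\operatorname{Cov}(\by\mid y_j,\ j\notin I)$. For integers $m\ge0$ and $h\ge1$ set
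\[
B_{m,h}(\Sigma)=\frac1h\sum_{t\in\Z}\Big[Q\big((t,t+m+h]\big)-Q\big((t,t+m]\big)\Big].
\]
\end{definition}

\begin{remark}
The matrix $Q(I)$ is $[(\Sigma^{-1})_{II}]^{-1}$ padded with zeros, and $Q(I)\preceq Q(J)$ for $I\subset J$. Hence $B_{m,h}(\Sigma)$ is $(m+h-1)$-banded. In particular, $B_{k,1}(\Sigma)$ is $k$-banded.
\end{remark}

\subsection{Related methods}

Tapering \cite{Furrer,Stein} and truncation \cite{ET} prescribe a particular sparse covariance. For truncation, Kassi, Stankewitz and Szab\'o \cite{KSS} give posterior contraction rates for several kernels, together with a lower bound on the truncation radius. Their general guarantees require the discarded part to have norm below half the noise variance. Our upper bounds need no noise, and our lower bounds apply to all banded matrices.

The closest theory concerns stationary sequences. Helson and Sarason \cite{HS} characterised the spectral densities with $\rho_m\to0$. Ibragimov related the decay of $\rho_m$ to the smoothness of the density, and showed that $\sum_j\rho_{2^j}<\infty$ implies its continuity \cite[Ch.~V]{IR}. Thm.~\ref{thm:main} is a nonstationary, relative-error counterpart of these results, with constants that do not depend on the process. In the opposite direction, Bickel and Lindner \cite{BL} deduce weak dependence from banded approximability when $\Sigma^{-1}$ is bounded.

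The formula for $B_{k,1}$ is known. It is the band extension \cite{DG}, or Vecchia's approximation \cite{Vecchia}, with covariance and precision exchanged. It appears as an estimator in \cite{Kauermann} and, for moving averages, in \cite{Durbin}. What is new is the error bound, whose proof uses a block form of the Schur--Levinson recursion \cite{Const} with doubling block sizes. In Sec.~\ref{sec:se}, the use of the conjugate function to find a critical degree follows the Beurling--Malliavin theory \cite{MNH} and weighted polynomial approximation \cite{Totik}. The radial lifting in Sec.~\ref{sec:iso} is a standard device; see \cite{EGR}.

\section{Theoretical results}\label{sec:theory}

\subsection{Structure preservation and optimality}

We first bound the error made in merging two overlapping windows. It rests on the fact that conditioning on part of the past and part of the future cannot increase the maximal correlation between them.

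\begin{lemma}[Merging two windows]\label{lem:merge}
For integers $t_1\le t_2\le t_3$ and $m\ge0$, let $I=(t_1,t_2+m]$, $J=(t_2,t_3+m]$ and $S=I\cap J$. Put
\[
X=Q(I)+Q(J)-2Q(S),\qquad Z=Q(I\cup J)-Q(S).
\]
Then $(1-\rho_m)Z\preceq X\preceq(1+\rho_m)Z$.
\end{lemma}

\begin{proof}
Let $O=(I\cup J)^c$, $\mathcal U=\mathcal H(J^c)\ominus\mathcal H(O)$ and $\mathcal V=\mathcal H(I^c)\ominus\mathcal H(O)$. Then $\mathcal H(S^c)\ominus\mathcal H(O)=\mathcal U+\mathcal V$. Let $r$ be the largest correlation between $\mathcal U$ and $\mathcal V$. We claim that $r\le\rho_m$.

The set $S^c$ consists of the past $\{i\le t_2\}$ and the future $\{i>t_2+m\}$. Let $T$ be the linear map on $\mathcal H(S^c)$ that fixes past variables and negates future ones. For $u$ in the past and $v$ in the future,
\[
\|u-v\|^2\le(1+\rho_m)(\|u\|^2+\|v\|^2)\le\frac{1+\rho_m}{1-\rho_m}\|u+v\|^2 .
\]
Thus $\|T\|^2\le(1+\rho_m)/(1-\rho_m)$. Since $T$ preserves $\mathcal H(O)$, it induces a map of no larger norm on the quotient $\mathcal H(S^c)/\mathcal H(O)\cong\mathcal U+\mathcal V$. That map fixes $\mathcal U$ and negates $\mathcal V$. Apply it to $u-v$, where $u\in\mathcal U$ and $v\in\mathcal V$ are unit vectors with inner product $r$. This gives $(1+r)/(1-r)\le(1+\rho_m)/(1-\rho_m)$, which proves the claim.

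For $w=\alpha^\top\by$, the number $\alpha^\top Q(I)\alpha$ is the squared distance from $w$ to $\mathcal H(I^c)$. Writing $P$ for orthogonal projections, we obtain
\[
\alpha^\top Z\alpha=\|P_{\mathcal U+\mathcal V}w\|^2,\qquad
\alpha^\top X\alpha=2\|P_{\mathcal U+\mathcal V}w\|^2-\|P_{\mathcal U}w\|^2-\|P_{\mathcal V}w\|^2 .
\]
On $\mathcal U+\mathcal V$, the operator $P_{\mathcal U}+P_{\mathcal V}$ has the same eigenvalues as the joint Gram matrix of orthonormal bases of $\mathcal U$ and $\mathcal V$. These lie in $[1-r,1+r]$, and the result follows.
\end{proof}

The errors of all the merges at one scale can be controlled together, however many there are. This gives the main result.

\begin{theorem}[Optimal banding of an arbitrary covariance]\label{thm:main}
For every $\Sigma\succ0$, $m\ge0$ and $h\ge1$, the matrix $B_{m,h}(\Sigma)$ is positive definite and
\begin{equation}\label{eq:main}
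D\big(\Sigma,B_{m,h}(\Sigma)\big)\le 2z_m+4\sum_{j\ge1}z_{m+(2^j-1)h}.
\end{equation}
Moreover, for every $k\ge0$,
\begin{equation}\label{eq:two}
z_k\le E_k(\Sigma)\le 2z_k+4\sum_{j\ge1}z_{k+2^j-1}.
\end{equation}
\end{theorem}

\begin{proof}
Fix an offset $s\in\Z$. Consider the windows $I_t=(s+th,\,s+(t+1)h+m]$ and their overlaps $S_t=I_t\cap I_{t+1}$, and set
\begin{equation}\label{eq:G}
G_{m,h}=\sum_t[Q(I_t)-Q(S_t)]=\sum_t[Q(I_{t+1})-Q(S_t)].
\end{equation}
Both sums have finitely many nonzero terms, and each term is positive semidefinite. Let $X_t,Z_t$ be the matrices of Lemma~\ref{lem:merge} for the pair $I_t,I_{t+1}$. Adding the two expressions in eq.~\eqref{eq:G} gives $\sum_tX_t=2G_{m,h}$. By the lemma,
\[
\Delta_t:=Z_t-X_t=Q(I_t\cup I_{t+1})-Q(I_t)-Q(I_{t+1})+Q(S_t)
\]
lies between $-\frac{\rho_m}{1+\rho_m}X_t$ and $\frac{\rho_m}{1-\rho_m}X_t$. Since $e^{2z_m}=\frac{1+\rho_m}{1-\rho_m}$, every set $\mathcal T\subset\Z$ satisfies
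\begin{equation}\label{eq:step}
e^{-2z_m}G_{m,h}\preceq G_{m,h}+\sum_{t\in\mathcal T}\Delta_t\preceq e^{2z_m}G_{m,h}.
\end{equation}

For $\mathcal T=\Z$, the middle matrix is $\sum_t[Q(I_t\cup I_{t+1})-Q(I_{t+1})]=G_{m+h,h}$. For $\mathcal T=2\Z$, it is $\sum_t[Q(I_{2t}\cup I_{2t+1})-Q(S_{2t+1})]=G_{m,2h}$. Using the first choice at $(m,h)$ and the second at $(m+h,h)$, we find that $G_{m+h,2h}$ lies within the factors $e^{\pm(2z_m+2z_{m+h})}$ of $G_{m,h}$. We iterate this along $m_j=m+(2^j-1)h$ and $h_j=2^jh$. The accumulated exponent is at most the right side of eq.~\eqref{eq:main}.

The iteration reaches $\Sigma$. Indeed, if $b-a\ge n$ then $a\le0$ or $b\ge n$, so
\[
Q((a,b])=Q((a,\infty))+Q((-\infty,b])-\Sigma .
\]
The intervals $I_t$ and $S_t$ share their right endpoint. Hence, once $m\ge n$, the first sum in eq.~\eqref{eq:G} telescopes to $\Sigma$.

So $G_{m,h}$ is positive definite and satisfies the bound in eq.~\eqref{eq:main}, for each offset. The same holds for its average over $s=0,\dots,h-1$, which is $B_{m,h}(\Sigma)$. Taking $m=k$ and $h=1$ gives the upper bound in eq.~\eqref{eq:two}.

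For the lower bound, let $\alpha^\top\by$ and $\beta^\top\by$ have unit variance and attain $\rho_k$. If $B$ is $k$-banded, then $\alpha^\top B\beta=0$, so its quadratic form takes equal values at $\alpha+\beta$ and $\alpha-\beta$. With $\eps=D(\Sigma,B)$, this gives $e^{-\eps}(1+\rho_k)\le e^{\eps}(1-\rho_k)$, that is, $\eps\ge z_k$.
\end{proof}

\begin{remark}
The series in eq.~\eqref{eq:two} has at most $\log_2n$ nonzero terms. The error of $B_{k,1}(\Sigma)$ is therefore within a factor $2+4\log_2n$ of the best possible, for every $\Sigma$. Applying this to $\Sigma^{-1}$ gives the same guarantee for Vecchia's approximation among all $k$-banded precision matrices.
\end{remark}

For a GP on $\R$, not necessarily stationary, let $\tanh\zeta(r)$ be the maximal correlation between $\{f(x):x\le t\}$ and $\{f(x):x\ge t+r\}$, maximised over $t$.

\begin{corollary}[Choice of $k$ for any kernel and inputs]\label{cor:choice}
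Suppose that $x_{i+q}-x_i\ge R$ for all $i$. Let the noise be independent with arbitrary variances, possibly zero, and let $\Sigma\succ0$. Then $B_{q-1,q}(\Sigma)$ has bandwidth $2q-2$ and error at most $4\sum_{j\ge0}\zeta(2^jR)$.
\end{corollary}

\begin{proof}
Independent noise leaves covariances across a gap unchanged and increases variances. Hence $z_{2^jq-1}\le\zeta(2^jR)$, and eq.~\eqref{eq:main} applies.
\end{proof}

To show that the series cannot be removed, we pass to stationary sequences. For a continuous, even spectral density $\phi\ge0$, $\phi\not\equiv0$, let $T_n(\phi)$ be the $n\times n$ Toeplitz matrix of its Fourier coefficients. Set $E_k(\phi)=\sup_nE_k(T_n(\phi))$.

\begin{lemma}[Stationary reduction]\label{lem:toep}
We have $E_k(\phi)\le\eps$ if and only if $e^{-\eps}\phi\le p\le e^{\eps}\phi$ for an even trigonometric polynomial $p$ of degree at most $k$. If $\phi>0$ and $\sup_nE_k(T_n(\phi)^{-1})\le\eps$, then such a polynomial exists for $1/\phi$.
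\end{lemma}

\begin{proof}
Given $p$, use the matrices $T_n(p)$. Conversely, take $k$-banded $B_n$ with error at most $\eps+1/n$, and let $\xi_\theta=n^{-1/2}(e^{ij\theta})_{j=1}^n$. Then $\xi_\theta^*B_n\xi_\theta$ is an even trigonometric polynomial of degree at most $k$. By Fej\'er's theorem, $\xi_\theta^*T_n(\phi)\xi_\theta\to\phi(\theta)$ uniformly. The polynomials are thus bounded, and a subsequence converges to the required $p$.

Fej\'er's theorem applied to $|\phi-\phi(\theta)|^2$ gives $\|T_n(\phi)\xi_\theta-\phi(\theta)\xi_\theta\|\to0$. If $\phi>0$, it follows that $\xi_\theta^*T_n(\phi)^{-1}\xi_\theta\to1/\phi(\theta)$, and the same argument applies.
\end{proof}

\begin{theorem}[Sharpness]\label{thm:sharp}
Let $k\ge0$ and $1\ge r_0\ge r_1\ge\dots\ge0$, with finitely many nonzero terms. There is a spectral density $\phi$ with $\rho_{k+m}\le r_m$ for all $m$ and $n$, and
\[
E_k(\phi)\ge\frac12\log\Big(1+\frac18\sum_{j\ge0}r_{2^j-1}\Big).
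\]
When the sum is at most $1/2$, this matches eq.~\eqref{eq:two} up to an absolute constant.
\end{theorem}

\begin{proof}
Let $g(\theta)=1+\frac14\sum_{j\ge1}r_{j-1}\cos(j\theta)/j$. Young's inequality $\sum_{j\le N}\cos(j\theta)/j\ge-1$ and summation by parts give $g\ge3/4$. For a sequence with density $g$, the covariances across a gap $m$ form a nonnegative matrix with entries at most $r_m/(8(i+j+1))$, $i,j\ge0$. By Hilbert's inequality, the maximal correlation is at most $\frac43\cdot\frac\pi8r_m\le r_m$.

The $k$-th differences of this sequence have density $\phi=|1-e^{i\theta}|^{2k}g$ and satisfy $\rho_{k+m}\le r_m$. A polynomial $p$ as in Lemma~\ref{lem:toep} vanishes to order $2k$ at $0$, so it is a multiple of $|1-e^{i\theta}|^{2k}$. As $g$ has mean one,
\[
2E_k(\phi)\ge\log(\max g/\min g)\ge\log g(0).
\]
Grouping the terms of $g(0)$ into dyadic blocks gives the bound.
\end{proof}

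\subsection{Validity of training and prediction}

By Thm.~\ref{thm:main}, the banded NLL is well defined for every bandwidth and at every hyperparameter value. The metric $D$ controls the resulting inference through standard arguments; see \cite{Cleveland} for a sharper form of (ii).

\begin{corollary}[Accuracy of the banded model]
Let $\Sigma\succ0$ be the joint covariance of $n$ training variables and some test variables, ordered by input, and let $D(\Sigma,B)\le\eps$. If $B$ is used in place of $\Sigma$, then:
\begin{enumerate}
\item[(i)] the predictive covariance is positive definite and within the factors $e^{\pm\eps}$ of the exact one;
\item[(ii)] the true mean squared error of each prediction is at most $e^{2\eps}$ times the optimum;
\item[(iii)] the expected NLL increases by at most $n(e^\eps-1-\eps)/2$.
\end{enumerate}
\end{corollary}

\begin{proof}
The predictive covariance is the inverse of a principal submatrix of the inverse, which gives (i). Let $\alpha$ and $\beta$ be the coefficient vectors of the optimal prediction errors under $\Sigma$ and $B$. Then
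\[
\beta^\top\Sigma\beta\le e^\eps\beta^\top B\beta\le e^\eps\alpha^\top B\alpha\le e^{2\eps}\alpha^\top\Sigma\alpha,
\]
which is (ii). The increase in (iii) is $\frac12\sum_i(\mu_i-1-\log\mu_i)$, where the $\mu_i\in[e^{-\eps},e^\eps]$ are the generalised eigenvalues of the two training blocks.
\end{proof}

\begin{remark}\label{rem:cost}
Forming $B_{m,h}(\Sigma)$ requires the central band of $\Sigma^{-1}$, and we do not claim a fast algorithm for general $\Sigma$. For a stationary sequence with continuous density $\phi>0$, the entries in the middle of $T_n(\phi)^{-1}$ converge to the Fourier coefficients of $1/\phi$. Hence $B_{m,h}$ has a Toeplitz limit, which obeys eq.~\eqref{eq:main} with the $z_m$ of the infinite sequence. It is obtained by inverting $T_m(1/\phi)$ and $T_{m+h}(1/\phi)$, at a cost independent of $n$. The NLL then costs $\mathcal O(nk^2)$ with $k=m+h-1$.
\end{remark}

\subsection{The exact choice of $k$ for the SE kernel}\label{sec:se}

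Consider the SE kernel on a grid of spacing $\delta$. Put $a=\ell/\delta$ and $\lambda=\sns/(\sqrt{2\pi}\sigma^2a)$, and assume $0\le\lambda<1$. By Poisson summation, the spectral density is proportional to
\begin{equation}\label{eq:phi}
\phi(\theta)=\lambda+\sum_{j\in\Z}e^{-a^2(\theta+2\pi j)^2/2}.
\end{equation}
Define
\[
\theta_c=\min\Big\{\pi,\ a^{-1}\sqrt{2\log(1/\lambda)}\Big\},\qquad L=a^2\theta_c^2 .
\]
The signal dominates the noise at frequencies below $\theta_c$, and long series have condition number of order $e^{L/2}$. The critical bandwidth is
\begin{equation}\label{eq:kstar}
k_*=\frac{a^2}{\pi}\int_0^{\theta_c}s\cot\frac s2\,ds=\frac{a^2}{4\pi}\int_0^\pi\frac{\min(s^2,\theta_c^2)}{\sin^2(s/2)}\,ds,
\end{equation}
where the two forms agree by integration by parts. The function $s\cot(s/2)$ decreases from $2$ and has integral $2\pi\log2$ over $[0,\pi]$. Therefore
\begin{equation}\label{eq:kbounds}
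\tfrac{2\log2}{\pi}a^2\theta_c\le k_*\le\min\big\{\tfrac2\pi a^2\theta_c,\ 2a^2\log2\big\}.
\end{equation}

To apply Thm.~\ref{thm:main}, we need a bound on $\rho_m$.

\begin{lemma}[Banding a smooth spectrum]\label{lem:smooth}
Let $v$ be smooth, even and $2\pi$-periodic, with conjugate function $\tilde v$, and let $\tau=\tilde v'$. Suppose that $\tau\le k_0$ and $|\tau'|\le b$. If $h$ is a positive integer with $h^2\ge2b$, then $E_k(e^v)\le7b/h^2$ for all $k\ge k_0+2h$.
\end{lemma}

\begin{proof}
Let $m+1>k_0$. The covariance of two unit-variance variables on opposite sides of a gap $m$ has the form
\[
\int_{-\pi}^{\pi} e^{i(m+1)\theta}P_1(e^{i\theta})P_2(e^{i\theta})e^{v}\,\frac{d\theta}{2\pi}=\int_{-\pi}^{\pi} e^{i\Phi(\theta)}G(e^{i\theta})\,\frac{d\theta}{2\pi}.
\]
Here $P_1,P_2$ are polynomials, $\Phi=(m+1)\theta-\tilde v$, and $G=P_1P_2e^{v+i\tilde v}$ extends analytically to the unit disc. By Cauchy--Schwarz, the mean of $|G|$ is at most $1$ on the unit circle, and hence on all smaller concentric circles. Set
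\[
J(y)=\int_{-\pi}^{\pi} e^{i\Phi-y\Phi'}G(e^{i\theta-y})\,\frac{d\theta}{2\pi}.
\]
Using $\partial_yG=i\partial_\theta G$ and integrating by parts,
\[
J'(y)=\int_{-\pi}^{\pi} iy\,\Phi''e^{i\Phi-y\Phi'}G(e^{i\theta-y})\,\frac{d\theta}{2\pi}.
\]
Since $\Phi'\ge m+1-k_0>0$, we have $J(\infty)=0$ and $|J'(y)|\le bye^{-y(m+1-k_0)}$. Integrating in $y$ gives
\[
\rho_m\le b/(m+1-k_0)^2 .
\]
Now take $m=\lceil k_0\rceil+h-1$. Then $\rho_{m+(2^j-1)h}\le4^{-j}b/h^2\le1/2$. The result follows from eq.~\eqref{eq:main}, because $\artanh\rho\le2\rho$ on $[0,1/2]$.
\end{proof}

\begin{theorem}[Bandwidth threshold for the SE kernel]\label{thm:se}
Fix $\eta\in(0,1)$. The following hold for the density in eq.~\eqref{eq:phi} whenever $L$ exceeds a constant depending only on $\eta$.
\begin{enumerate}
\item[(i)] If $k\ge(1+\eta)k_*$, then $E_k(\phi)\le C_\eta/L$.
\item[(ii)] If $k\le(1-\eta)k_*$, then $E_k(\phi)\ge c\eta^2L$.
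\item[(iii)] If $\sup_nE_k(T_n(\phi)^{-1})\le1$, then $k\ge c\,k_*\log L$.
\end{enumerate}
\end{theorem}

\begin{proof}
Both $a$ and $k_*$ tend to infinity with $L$.

\emph{Part (i).} Fix a small $\gamma>0$ and put $h=\lceil\gamma k_*\rceil$. Eq.~\eqref{eq:kbounds} gives $a^2/h^2\le C_\gamma/L$. It suffices to find a polynomial of degree at most $(1+C\gamma)k_*$ with error $C_\gamma/L$, and then to take $\gamma=\eta/C$. We use the standard formulas
\begin{align}
\tau(\theta)&=\frac1{4\pi}\int_0^\pi\frac{2v(\theta)-v(\theta+s)-v(\theta-s)}{\sin^2(s/2)}\,ds,\label{eq:tau}\\
\tau'(\theta)&=\frac1{2\pi}\int_0^\pi\big[v''(\theta-s)-v''(\theta+s)\big]\cot\frac s2\,ds.\label{eq:tau1}
\end{align}

Suppose first that $(1+2\gamma)\theta_c\le\pi$, so that $\lambda=e^{-L/2}$. Let $\chi$ be smooth and nonincreasing, equal to $1$ on $[0,1+\gamma]$ and to $0$ on $[1+2\gamma,\infty)$. Define
\[
v(\theta)=-L\int_0^{|\theta|/\theta_c}s\chi(s)\,ds,\qquad|\theta|\le\pi .
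\]
Then $v''\ge-a^2$, and the oscillation of $v$ is at most $(1+2\gamma)^2L/2$. The numerator in eq.~\eqref{eq:tau} is thus at most $(1+2\gamma)^2a^2\min(s^2,\theta_c^2)$, and $\tau\le(1+2\gamma)^2k_*$. Splitting eq.~\eqref{eq:tau1} at $s=\theta_c$ gives
\[
|\tau'|\le C\big(\theta_c\|v'''\|_\infty+\|v''\|_1/\theta_c\big)\le C_\gamma a^2 .
\]
Lemmas~\ref{lem:smooth} and~\ref{lem:toep} provide a polynomial $p$ of the required degree that approximates $e^v$ with error $C_\gamma/L$. Since $v=-a^2\theta^2/2$ for $|\theta|\le(1+\gamma)\theta_c$ and $v$ is nonincreasing in $|\theta|$,
\[
|\phi-\lambda-e^v|\le Ce^{-(1+\gamma)^2L/2}\le Ce^{-\gamma L}\lambda .
\]
Hence $\lambda+p$ approximates $\phi$ with error $C_\gamma/L$.

Suppose now that $(1+2\gamma)\theta_c>\pi$. Eq.~\eqref{eq:kstar} gives $2a^2\log2\le(1+2\gamma)^2k_*$. By Jacobi's triple product, $\phi-\lambda$ is a positive multiple of
\[
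\prod_{j\ge1}|1+q_je^{i\theta}|^2,\qquad q_j=e^{-(j-1/2)/a^2}.
\]
We keep the first $j_0=\lceil\gamma a^2\rceil$ factors, which form a polynomial of degree $j_0$. Write $e^v$ for the product of the others. Then
\[
\tau=\sum_{j>j_0}2\operatorname{Re}\frac{q_je^{i\theta}}{1+q_je^{i\theta}}\le\sum_{j\ge2}\frac{2q_j}{1+q_j}\le\int_0^\infty\frac{2\,dx}{1+e^{x/a^2}}=2a^2\log2,
\]
and $|\tau'|\le\sum_{j>j_0}2q_j/(1-q_j)^2\le C_\gamma a^2$. Apply Lemma~\ref{lem:smooth} to $e^v$, multiply by the retained factors and the constant, and add $\lambda$. This proves (i).

\emph{Part (ii).} Let $u(\theta)=-\frac12a^2\min(\theta^2,\theta_c^2)$ on $[-\pi,\pi]$. Since $e^u=\max(\lambda,e^{-a^2\theta^2/2})$, we have $0\le\log\phi-u\le C$. Let $\mathcal P_y$ denote convolution with the Poisson kernel
\[
\frac1{4\pi}\,\frac{\sinh y}{\sinh^2(y/2)+\sin^2(s/2)} .
\]
By the Fej\'er--Riesz theorem, a positive trigonometric polynomial $p$ of degree at most $k$ is a multiple of $\prod_{j\le k}|1-\alpha_je^{i\theta}|^2$ with $|\alpha_j|<1$. Applying $\mathcal P_y$ to $\log p$ replaces each $\alpha_j$ by $r\alpha_j$, where $r=e^{-y}$. For $|w|\le1$,
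\[
|1-rw|^2-r|1-w|^2=(1-r)(1-r|w|^2)\ge0 .
\]
It follows that
\begin{equation}\label{eq:poisson}
\log p-\mathcal P_y\log p\le ky .
\end{equation}
On the other hand, for $0<y\le\pi$,
\[
u(0)-\mathcal P_yu(0)=\frac{a^2\sinh y}{4\pi}\int_0^\pi\frac{\min(s^2,\theta_c^2)\,ds}{\sinh^2(y/2)+\sin^2(s/2)}\ge yk_*-Ca^2y^2,
\]
because the integrand differs from that in eq.~\eqref{eq:kstar} by at most $Cy^2/(y^2+s^2)$. Lemma~\ref{lem:toep} and eq.~\eqref{eq:poisson} now give
\[
2E_k(\phi)+C\ge y(k_*-k)-Ca^2y^2 .
\]
Take $y$ to be a small constant multiple of $\eta\theta_c$ and use eq.~\eqref{eq:kbounds}.

\emph{Part (iii).} Lemma~\ref{lem:toep} gives $p$ with $|\log p+u|\le C$. Eq.~\eqref{eq:poisson} at $\theta_c$ then yields $ky+C\ge\mathcal P_yu(\theta_c)-u(\theta_c)$. The function $u$ is minimal at $\theta_c$, and $u(\theta_c-s)-u(\theta_c)\ge a^2\theta_cs/2$ for $0\le s\le\theta_c$. The Poisson kernel is at least $cy/s^2$ for $y\le s\le\pi$. Thus, for $y\le\theta_c$,
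\[
ky+C\ge c\,a^2\theta_c\,y\log(\theta_c/y).
\]
Take $y=\theta_c/\sqrt L$, for which $a^2\theta_cy=\sqrt L$, and use eq.~\eqref{eq:kbounds}.
\end{proof}

\begin{remark}
For $a\ge4$, eq.~\eqref{eq:btc} gives $k_{\rm BTC}\ge a\sqrt{2\log(1/\lambda)}\ge a^2\theta_c$, so $k_*\le\frac2\pi k_{\rm BTC}$. Without noise, $k_*=2\log2\cdot\ell^2/\delta^2$. Part (iii) supports the decision in \cite{ET} to band the covariance rather than the precision: for this kernel, every banded precision needs a bandwidth larger by a factor of order at least $\log L$.
\end{remark}

\section{Higher dimensions}

For inputs in $\R^d$, we say that a matrix or kernel has \emph{range} $R$ if it vanishes on all pairs of inputs at distance at least $R$. Constants may now depend on $d$ and on the kernel.

\subsection{Isotropic kernels}\label{sec:iso}

\begin{lemma}[Radial lifting]\label{lem:lift}
For a sequence $\delta\to0$, let $p_\delta$ be uniformly bounded even trigonometric polynomials of degree at most $(R+o(1))/\delta$. Then a subsequence of $p_\delta(\delta\,\cdot)$ converges pointwise to a function $F$, and $F(|\omega|)$ is the Fourier transform of a distribution supported in $\{x\in\R^d:|x|\le R\}$.
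\end{lemma}

\begin{proof}
The maximum principle gives $|p_\delta(\delta w)|\le Ce^{(R+o(1))|\operatorname{Im}w|}$ for $w\in\mathbb C$. By Montel's theorem, a subsequence converges to an even entire function $F$ with $|F(w)|\le Ce^{R|\operatorname{Im}w|}$. For $\omega\in\mathbb C^d$, put $w^2=\sum_j\omega_j^2$. Then $F(w)$ is entire in $\omega$, and
\[
2(\operatorname{Im}w)^2=|w^2|-\operatorname{Re}w^2\le2|\operatorname{Im}\omega|^2 .
\]
The Paley--Wiener--Schwartz theorem gives the support.
\end{proof}

\begin{theorem}[Optimal range of an isotropic kernel]\label{thm:iso}
Let $\kappa\not\equiv0$ be a continuous isotropic covariance on $\R^d$, with $|\kappa(x)|\le C(1+|x|)^{-d-\alpha}$ for some $\alpha>0$. Let $\tanh\zeta(r)$ be the maximal correlation between the field on two half-spaces at distance $r$. For $R,H>0$, suppose that
\[
\eps=2\zeta(R)+4\sum_{j\ge1}\zeta\big(R+(2^j-1)H\big)<\infty .
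\]
Then there is an isotropic covariance of range $R+H$ whose Gram matrices approximate those of $\kappa$ with error at most $\eps$, for every finite set of inputs and after adding any common noise. Conversely, every kernel of range $R$ has worst-case error at least $\zeta(R)$.
\end{theorem}

\begin{proof}
Let $\kappa_1(x)=\int_{\R^{d-1}}\kappa(x,x')\,dx'$. Its Fourier transform $g$ satisfies $\hat\kappa(\omega)=g(|\omega|)$. The kernel $\kappa_1$ is the limit, as $W\to\infty$, of the covariance of
\[
W^{-(d-1)/2}\int_{[0,W]^{d-1}}f(x,x')\,dx' .
\]
Its maximal correlation across a gap of length $r$ is therefore at most $\tanh\zeta(r)$.

The densities $\phi_\delta(\theta)=\delta\sum_j\kappa_1(j\delta)e^{-ij\theta}$ are uniformly bounded for $\delta\le1$, and $\phi_\delta(\delta w)\to g(w)$. Apply eq.~\eqref{eq:main} with $m=\lceil R/\delta\rceil$ and $h=\lceil H/\delta\rceil$, followed by Lemmas~\ref{lem:toep} and~\ref{lem:lift}. We obtain $F$ with
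\[
e^{-\eps}\hat\kappa(\omega)\le F(|\omega|)\le e^\eps\hat\kappa(\omega).
\]
Thus $F(|\omega|)$ is nonnegative and integrable, and it is the spectral density of a continuous covariance of range $R+H$. The inequalities pass to all Gram matrices. The converse follows from the lower-bound argument of Thm.~\ref{thm:main}, applied to finite sets of inputs in the two half-spaces.
\end{proof}

\begin{corollary}[Choice of range for the SE kernel in $\R^d$]\label{cor:sed}
Fix $d$, $\sigma^2$, $\ell$, $\sns>0$ and $\eta\in(0,1)$, and let
\[
R_\delta=\frac2\pi\,\ell\sqrt{2d\log(\ell/\delta)} .
\]
As $\delta\to0$, there are isotropic covariances of range $(1+\eta)R_\delta$ whose Gram matrices $B$ satisfy $D(K+\sns I,B)\to0$, uniformly over all sets of inputs at least $\delta$ apart. At range $(1-\eta)R_\delta$, the best error on large cubic grids of spacing $\delta$ tends to infinity.
\end{corollary}

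\begin{proof}
Take $\ell=1$. Let $w_0$ be the self-convolution of the indicator of a ball of radius $1/2$, scaled so that $w_0(0)=1$. Put $w(x)=w_0(x)e^{-|x|^2/2}$ and $\psi(\omega)=\hat w(\delta\omega)/\hat w(0)$. We have $\psi\le1$, since $w\ge0$. Also, $\hat w$ is the convolution of a Gaussian with the even function $\hat w_0\ge0$, so $\cosh\ge1$ gives $\psi(\omega)\ge e^{-\delta^2|\omega|^2/2}$.

On $\delta$-separated inputs, the kernel $\sigma^2e^{-|x|^2/2}+\sns w(x/\delta)$ has Gram matrix $K+\sns I$. Its spectral density is proportional to
\begin{equation}\label{eq:dens}
e^{-|\omega|^2/2}+\lambda\psi(\omega),\qquad\lambda=c\,\delta^d .
\end{equation}
Put $L=2\log(1/\lambda)$. Apply Thm.~\ref{thm:se}(i) with this $\lambda$ and $a\to\infty$, and then Lemmas~\ref{lem:toep} and~\ref{lem:lift}. This gives a function $F(|\omega|)$ that approximates $e^{-|\omega|^2/2}+\lambda$ with error $C_\eta/L$. Its inverse transform is supported within radius $(1+\eta/2)\frac2\pi\sqrt L$. For small $\delta$, the product $\psi(\omega)F(|\omega|)$ is then the density of a covariance of range $(1+\eta)R_\delta$.

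It remains to compare $\psi\cdot(e^{-|\omega|^2/2}+\lambda)$ with eq.~\eqref{eq:dens}. For $|\omega|^2\le4L$, the relative difference is at most $1-\psi\le2\delta^2L$. For $|\omega|^2>4L$ and $\delta^2\le1/2$, it is at most $e^{-|\omega|^2/2}/(\lambda\psi)\le e^{-L/2}$. Both bounds tend to zero.

For the converse, repeat the proof of Lemma~\ref{lem:toep} on cubes of the grid, with plane waves along the first axis. This produces a polynomial of degree at most $(1-\eta)R_\delta/\delta$ that approximates eq.~\eqref{eq:phi}, with $a=1/\delta$ and $\lambda$ of order $\delta^d$. Here $\theta_c\to0$, so $k_*\sim R_\delta/\delta$, and Thm.~\ref{thm:se}(ii) applies.
\end{proof}

\subsection{General covariances in the plane}

In one dimension, Thm.~\ref{thm:main} gives $E_k\le(2+4\log_2n)z_k$. Nothing similar holds in the plane, even if we control the correlation between all separated sets and allow a range comparable to the whole domain. The matrix $\bar Y$ in the proof is a witness to a failure of the strong Arnold property of \cite{CdV}.

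\begin{theorem}[Weak dependence without a banded approximation]\label{thm:plane}
There is an absolute $c>0$ with the following property. For every large $N$ and all $\gamma,M>0$, there is a covariance $\Sigma\succ0$ indexed by $\{1,\dots,N\}^2$ such that:
\begin{enumerate}
\item[(i)] $\rho(U,V)\le\gamma$ for all sets $U,V$ at distance greater than $22$;
\item[(ii)] $D(\Sigma,B)\ge\frac12\log(1+M)$ for every $B\succ0$ of range $cN$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{The graph.} We use the Heawood graph, which is the cycle $\Z_{14}$ with the chords $c_i=\{2i,2i+5\}$, $i\in\Z_7$. It is cubic and bipartite, with $21$ edges. The six differences of $\{-1,1,5\}$ are distinct modulo $14$, so it has no cycle shorter than $6$. Two chords $c_i,c_j$ interlace exactly when $i-j\equiv\pm1,\pm2\pmod 7$. Draw $c_0,c_3,c_6$ inside the cycle and the other chords outside. The only crossings are then $(c_0,c_6)$, $(c_1,c_2)$, $(c_2,c_4)$ and $(c_4,c_5)$.

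Let $A$ be a $14\times21$ matrix whose entries $A_{ve}$ are algebraically independent when the vertex $v$ lies on the edge $e$, and zero otherwise. We need two properties.

\emph{(a) The supports of any two nonzero vectors in $\ker A$ touch a common vertex.} Each support is a dependent set of columns. By Hall's theorem and algebraic independence, it contains a subgraph with more edges than vertices. Such a subgraph contains either two cycles sharing at most one vertex, or three internally disjoint paths with common endpoints. In the first case it has at least $11$ vertices. In the second, any two of the paths have total length at least $6$, so there are at least $9$ edges and $8$ vertices. Each support thus touches more than half of the $14$ vertices.

\emph{(b) There is a symmetric $Y\neq0$ with $AY=0$, such that $Y_{ee'}=0$ whenever the drawn edges $e,e'$ meet.} As $\dim\ker A\ge7$, the symmetric solutions of $AY=0$ form a space of dimension at least $28$. We impose $25$ conditions: $Y$ vanishes on the diagonal and at the four crossings. A nonzero solution remains. At a vertex $v$ with edges $1,2,3$, put $w_{ij}=A_{vi}A_{vj}Y_{ij}$. Then $AY=0$ gives
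\[
w_{12}+w_{13}=w_{12}+w_{23}=w_{13}+w_{23}=0 .
\]
Hence $Y$ also vanishes on adjacent edges.

\emph{The covariance.} Place the drawing in the open unit square and scale it by $N$. Number the edges $1,\dots,21$. Let $W_e$ be the set of sites within distance $11$ of edge $e$ whose first coordinate is congruent to $e$ modulo $21$. These sets are disjoint. The discs of radius $11$ about the sites of $W_e$ cover the edge, so $W_e$ is connected by steps of length at most $22$. For each $v\in e$, choose a site $i(v,e)\in W_e$ within distance $11$ of $v$. Define $\Sigma_0\succeq0$ by
\[
\alpha^\top\Sigma_0\alpha=\sum_e\sum_{\substack{i,j\in W_e\\|i-j|\le22}}(\alpha_i-\alpha_j)^2+\sum_v\Big(\sum_{e\ni v}A_{ve}\alpha_{i(v,e)}\Big)^2+\sum_{i\notin\bigcup_eW_e}\alpha_i^2 .
\]
Its entries vanish at distances greater than $22$. Its kernel consists of the vectors that are constant on each $W_e$, with the constants forming a vector of $\ker A$, and zero elsewhere.

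Set $\bar Y_{ij}=Y_{ee'}$ for $i\in W_e$ and $j\in W_{e'}$, and $\bar Y_{ij}=0$ otherwise. Then $\Sigma_0\bar Y=0$. Disjoint edges of the unscaled drawing are a positive distance apart, so (b) gives $\bar Y_{ij}=0$ for $|i-j|\le cN$. Write $\bar Y=Y_+-Y_-$ for its positive and negative spectral parts. Its diagonal is zero, so $\tr Y_+=\tr Y_->0$. With $\Pi$ the orthogonal projection onto the column space of $Y_+$, let
\[
\Sigma=\Sigma_0+\nu(I+M\Pi),\qquad\nu>0 .
\]

\emph{Proof of (ii).} If $B$ has range $cN$, then $\tr(B\bar Y)=0$, so $\tr(BY_+)=\tr(BY_-)$. In contrast, $\tr(\Sigma Y_+)=(1+M)\tr(\Sigma Y_-)>0$. Hence $e^{2D(\Sigma,B)}\ge1+M$, for every $\nu$.

\emph{Proof of (i).} Let $U,V$ be at distance greater than $22$. By (a), they cannot both support a nonzero vector of $\ker\Sigma_0$. Say $U$ does not. Then there is $\mu>0$ with $\alpha^\top\Sigma_0\alpha\ge\mu|\alpha|^2$ for all $\alpha$ supported in $U$. For $\beta$ supported in $V$, we have $\beta^\top\Sigma\beta\ge\nu|\beta|^2$. Since $\alpha^\top\Sigma_0\beta=0$, we also have $|\alpha^\top\Sigma\beta|\le\nu(1+M)|\alpha||\beta|$. Therefore
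\[
\rho(U,V)\le(1+M)\sqrt{\nu/\mu}.
\]
There are finitely many pairs $U,V$, so a small enough $\nu$ gives (i).
\end{proof}

\section{Conclusions}

We showed that, in one dimension, the best banded approximation of a covariance is governed by the correlations between past and future, and that an explicit positive definite operator is close to optimal for every kernel, set of inputs and noise level. For the SE kernel we obtained the exact asymptotic bandwidth, and the corresponding range in every dimension. Isotropic kernels inherit the one-dimensional theory, whereas general planar covariances require further assumptions, such as a lower bound on the noise. Our results are theoretical. Fast construction for structured nonstationary kernels, and the practical gain at moderate values of $L$, remain to be studied.

\end{document}
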